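\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\DeclareMathOperator{\dist}{dist}
\newcommand{\bT}{\mathbb T}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bR}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\tht}{\theta}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\Large\bf Sharp rates of uniform convergence for the singular values of Toeplitz matrices with H\"older symbols}

\vspace{6mm}
{\footnotesize
\noindent{\bf Abstract}
Consider sums of products of $k$-level Toeplitz matrices of order $n^k$. Suppose that the modulus of the symbol has range $[0,\be]$ and that the matrices have norm at most $\be$. By a theorem of Bogoya, B\"ottcher, and Maximenko, the singular values are then uniformly close to equidistant values of the quantile function of this modulus. We find the best possible rate for complex symbols in the H\"older class $C^r$, for all $k\ge1$ and $r>0$. The error is $O(n^{-\tht})$, where $\tht=\min\{r/2,2r/(2r+1)\}$ for $k=1$, $\tht=\min\{r/3,1/2\}$ for $k=2$, and $\tht=\min\{r,2\}/(k+1)$ for $k\ge3$. No sequence of smaller order serves for all symbols, even without sums and products. We also find the exact order of the worst error over the unit ball of $C^r$. For $r>1$ it is larger by a power of $n$, and no approximation that depends only on the modulus of the symbol improves it.
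\par}

\section{Introduction and main results}\label{sec:intro}

In the 1980s, Parter~\cite{Parter} and Avram~\cite{Avram} proved that the singular values of large Toeplitz matrices are distributed as the modulus of the symbol, and Tyrtyshnikov~\cite{Tyr} later did the same for multilevel matrices. These theorems describe the singular values as a whole. Bogoya, B\"ottcher, Grudsky, and Maximenko~\cite{BBGM} observed that, under a condition on the range of the symbol, they also locate every single singular value up to an error that tends to zero uniformly. In~\cite{BBM} this became a general principle for probability measures and was applied to sums of products of Toeplitz matrices. Further extensions are in~\cite{BEGMSV}.

These uniform convergence theorems give no rate. For one-level Hermitian band matrices the error is $O(1/n)$; see~\cite{ZW,ZZTA}. For real simple-loop symbols there are much finer expansions~\cite{BBGM2,DIK}, and for averages of test functions there are the estimates of Barbarino~\cite{Bar}. Our aim is to determine the rate for general complex symbols of given smoothness. It is slower than these special cases suggest, and it deteriorates as the number of levels grows. The reason is the argument of the symbol, which the quantile function ignores.

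Let $\bT^k=\bR^k/\bZ^k$, let $|E|$ be the Lebesgue measure of $E\subset\bT^k$, and put $z_j=e^{2\pi ix_j}$. We denote by $\cP_n\subset L^2(\bT^k)$ the span of the monomials $z^\al$ with $\al\in\{0,\ldots,n-1\}^k$, and by $P$ the orthogonal projection onto $\cP_n$. The $k$-level \emph{Toeplitz matrix} $T_n(a)$ is the operator $u\mapsto P(au)$ on $\cP_n$. For $r>0$, the space $C^r$ consists of the complex functions on $\bT^k$ whose derivatives of order $\lceil r\rceil-1$ are H\"older continuous with exponent $r-\lceil r\rceil+1\in(0,1]$. Given continuous functions $a^{(p,q)}$, put
\[
B_n=\sum_{p=1}^M\prod_{q=1}^{N_p}T_n(a^{(p,q)}),\qquad
b=\sum_{p=1}^M\prod_{q=1}^{N_p}a^{(p,q)},\qquad X=|b|,\qquad \be=\max X.
\]
The \emph{distribution function} and the \emph{quantile function} of $X$ are
\[
F(t)=|\{X\le t\}|,\qquad Q(p)=\min\{t\colon F(t)\ge p\}\quad(0<p\le1).
\]
Let $s_1(B_n)\le\dots\le s_{n^k}(B_n)$ be the singular values of $B_n$. We study
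\[
\eps_n=\max_{1\le j\le n^k}|s_j(B_n)-Q(j/n^k)|
\]
under the hypothesis of \cite[Section~4]{BBM}, which for continuous symbols reads
\begin{equation}\label{H}
b\ \text{has a zero}\qquad\text{and}\qquad\|B_n\|\le\be\ \text{for all }n.
\end{equation}
If $B_n=T_n(a)$, then the second condition is automatic, and we write $\eps_n(a)$ for $\eps_n$. The principle of~\cite{BBM} gives $\eps_n\to0$. Our first theorem says how fast.

\begin{theorem}\label{thm:fixed}
Let $k\ge1$ and $r>0$, and put
\[
\tht=\begin{cases}
\min\{r/2,\ 2r/(2r+1)\} & \text{if } k=1,\\
\min\{r/3,\ 1/2\} & \text{if } k=2,\\
\min\{r,2\}/(k+1) & \text{if } k\ge3.
\end{cases}
\]

{\rm(a)} If all $a^{(p,q)}$ belong to $C^r$ and \eqref{H} holds, then $\eps_n=O(n^{-\tht})$.

{\rm(b)} For every sequence of positive numbers $\psi_n\to0$ there is a function $a\in C^r$ with a zero such that $\eps_n(a)\ge\psi_nn^{-\tht}$ for infinitely many $n$.
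\end{theorem}

Thus additional smoothness is of no help beyond $r=3/2$ for two levels, or beyond $r=2$ for three or more levels. The obstruction is already present in band matrices.

\begin{theorem}\label{thm:band}
Put $\tht_\infty=1/2$ if $k=2$ and $\tht_\infty=2/(k+1)$ if $k\ne2$.

{\rm(a)} If all $a^{(p,q)}$ are trigonometric polynomials and \eqref{H} holds, then $\eps_n=O(n^{-\tht_\infty})$.

{\rm(b)} There is a $c>0$ such that $\eps_n(a)\ge cn^{-\tht_\infty}$ for all $n$, where
\[
a=z_1(z_1+z_2-1)\ \text{ if }k=2,\qquad
a=z_1\Bigl(1-z_1+\sum_{j=2}^k|1-z_j|^2\Bigr)\ \text{ if }k\ne2.
\]
\end{theorem}

The constant in Theorem~\ref{thm:fixed}(a) depends on the symbols. For $r>1$ it cannot be bounded in terms of their norms, and the best estimate with such a constant has a different exponent. Put
\begin{equation}\label{gamma}
\ka=\min\{r,2\},\qquad
\ga=\begin{cases}
k/r & \text{if } r\le1,\\
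2 & \text{if } r>1,\ k=2,\\
1+(k-1)/\ka & \text{if } r>1,\ k\ne2,
\end{cases}
\qquad \tht_*=\frac1{\ga+1/r}.
\end{equation}

\begin{theorem}\label{thm:ball}
Let $k\ge1$ and $r>0$.

{\rm(a)} If all $a^{(p,q)}$ belong to $C^r$ and \eqref{H} holds, then $\eps_n\le Cn^{-\tht_*}$ for all $n$, where $C$ depends only on $k,r,M,N_p$ and a bound for the norms $\|a^{(p,q)}\|_{C^r}$.

{\rm(b)} There is a $c>0$ such that, for every sufficiently large $n$, the unit ball of $C^r$ contains functions $a_0,a_1$ that have a zero and satisfy
\[
|a_0|=|a_1|,\qquad \max_j|s_j(T_n(a_0))-s_j(T_n(a_1))|\ge cn^{-\tht_*}.
\]
\end{theorem}

We have $\tht_*=\tht$ for $r\le1$ and $\tht_*<\tht$ for $r>1$. For example, $r=2$ gives
\[
\begin{array}{c|c|c|c|c}
k & 1 & 2 & 3 & 4\\\hline
\tht & 4/5 & 1/2 & 1/2 & 2/5\\\hline
\tht_* & 2/3 & 2/5 & 2/5 & 1/3
\end{array}.
\]

It is pointed out in \cite[Section~4]{BBM}, with reference to simple-loop symbols, that better approximations result from moving the points $j/n^k$. Theorem~\ref{thm:ball}(b) marks the limit of this idea. Any rule that uses only $n$ and $|a|$ errs by at least $cn^{-\tht_*}/2$ for one of $a_0,a_1$. Hence the equidistant points are optimal on the unit ball, up to a constant factor. Passing to ordered samples of $X$, one from each cell of the uniform grid, changes nothing either. These differ from $Q(j/n^k)$ by $O(n^{-\min\{r,1\}})$, and $\tht<\min\{r,1\}$.

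The paper is organized as follows. In Section~\ref{sec:growth} we bound the increments of $F$ from below. In Section~\ref{sec:count} we estimate how many singular values can be displaced by the boundary of the index cube. Comparing the two gives the upper bounds in Section~\ref{sec:proofs}. Section~\ref{sec:examples} contains the examples that prove part~(b) of each theorem. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $k$, $r$, and the symbols unless we say otherwise.

\section{Growth of the distribution function}\label{sec:growth}

In Sections~\ref{sec:growth} to~\ref{sec:proofs} we assume that all $a^{(p,q)}$ are in $C^r$, that \eqref{H} holds, and that $\be>0$. Put
\[
F_n(t)=n^{-k}\,\#\{j\colon s_j(B_n)\le t\},\qquad \Delta(t,\de)=F(t)-F(t-\de).
\]

\begin{proposition}\label{prop:transfer}
Let $\de>0$. If $F(t-\de)\le F_n(t)\le F(t+\de)$ for all $t\in[\de,\be-\de]$, then $\eps_n\le2\de$.
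\end{proposition}

\begin{proof}
The numbers $s=s_j(B_n)$ and $q=Q(j/n^k)$ lie in $[0,\be]$. If $q>s+2\de$, the hypothesis at $t=s+\de$ gives $j/n^k\le F(s+2\de)$, so that $q\le s+2\de$. If $s>q+2\de$, the hypothesis at $t=q+\de$ gives $F_n(q+\de)\ge j/n^k$, so that $s\le q+\de$. Both cases are contradictory.
\end{proof}

We next estimate the measure of the set on which a map stays close to one of its values.

\begin{proposition}\label{prop:level}
Let $1<\ka\le2$ and $1\le q\le k$, and let $f\colon\bT^k\to\bR^q$ be of class $C^\ka$. Then, for all $x_0\in\bT^k$ and $0<\de\le1$,
\[
|\{x\colon|f(x)-f(x_0)|<\de\}|\ge c\min\bigl\{\de^q,\ \de^{\,q-1+(k-q+1)/\ka}\bigr\},
\]
where $c$ depends only on $k$, $\ka$, and a bound for $\|f\|_{C^\ka}$.
\end{proposition}

\begin{proof}
Assume that $x_0=0$ and $f(0)=0$. Choose orthonormal coordinates $(y,y')\in\bR^q\times\bR^{k-q}$ near $0$, and orthonormal coordinates in the target, such that $Df(0)=(S,0)$ with a nonnegative diagonal matrix $S$ whose smallest diagonal entry $\mu$ is the last one.

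If $\mu\le\de^{1-1/\ka}$, then Taylor's formula gives $|f|<\de$ on a box with $q-1$ sides $c\de$ and $k-q+1$ sides $c\de^{1/\ka}$.

Let $\mu>\de^{1-1/\ka}$. Put $R=c_0\mu^{1/(\ka-1)}$, with $c_0$ so small that $R\le1/10$ and $\|Df-Df(0)\|\le\mu/4$ on the ball of radius $3R$. Note that $R\ge c_0\de^{1/\ka}\ge c_0\de/\mu$. For $|y'|\le R$, the map $y\mapsto y-S^{-1}f(y,y')$ is a contraction of the ball $|y|\le R$ into itself. Thus $f(\cdot,y')$ has a zero in this ball. Since $|\partial f/\partial y_q|\le2\mu$, we have $|f(\cdot,y')|<\de$ on a box around that zero with $q-1$ sides $c\de$ and one side $c\de/\mu$. By Fubini's theorem, the measure in question is at least
\[
c\,\de^qR^{k-q}/\mu\ge c\,\de^qR^{k-q+1-\ka}.
\]
The assertion follows because $c_0\de^{1/\ka}\le R\le1$.
\end{proof}

For $r>1$, we call a zero of $b$ \emph{critical} if all first derivatives of $b$ vanish there.

\begin{proposition}\label{prop:growth}
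Let $0<\de\le t\le\be$. In {\rm(b)} to {\rm(d)} suppose that $r>1$.

{\rm(a)} $\Delta(t,\de)\ge c\de^\ga$, where $c$ depends only on $k$, $r$, and a bound for $\|b\|_{C^r}$.

{\rm(b)} For each $t_1>0$ there is a $c$ such that $\Delta(t,\de)\ge c\de^{\max\{1,k/\ka\}}$ for $t\ge t_1$.

{\rm(c)} If $b$ has a critical zero, then $\Delta(t,\de)\ge c\de\,t^{k/\ka-1}$ for $t\le\be/2$.

{\rm(d)} If $b$ has no critical zero, then $F(\tau)\le C\tau$ for all $\tau\ge0$, and there is a $t_0>0$ such that $\Delta(t,\de)\ge c\de F(t)/t$ for $t\le t_0$.
\end{proposition}

\begin{proof}
(a) The range of $X$ is $[0,\be]$, so $X(x_0)=t-\de/2$ for some $x_0$. Hence $\Delta(t,\de)\ge|\{|b-b(x_0)|<\de/2\}|$. This set contains a ball of radius $c\de^{1/\min\{r,1\}}$, which settles the cases $r\le1$ and $k=1$. In the other cases use Proposition~\ref{prop:level} with $f=b$ and $q=2$.

(b) With the same $x_0$, the inequality $|X^2-X(x_0)^2|<t_1\de/4$ implies $|X-X(x_0)|<\de/2$. Use Proposition~\ref{prop:level} with $f=X^2$ and $q=1$.

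(c) Let the critical zero be the origin, so that $X(x)\le C|x|^\ka$. The rays from the origin that meet $\{X>\be/2\}$ inside $(-1/2,1/2)^k$ fill a positive solid angle. On such a ray, let $y\ge ct^{1/\ka}$ be the distance to the first point where $X=t$. We have $|b|\le t$ on the segment $[0,y]$ of the ray. Taylor's formula with a step of length $ct^{1/\ka}/2$ shows that the derivative of $b$ along this segment is at most $Ct^{1-1/\ka}$ in modulus. Therefore $t-\de<X\le t$ on a subsegment of $[y/2,y]$ of length $c\de t^{1/\ka-1}$. Now integrate in polar coordinates.

(d) Cover the zeros of $b$ by finitely many open coordinate cubes $U_l$, on each of which some partial derivative of $\operatorname{Re}b$ or $\operatorname{Im}b$ has modulus at least $c$. Split $U_l$ into segments in the direction of that derivative. If $t_0$ is small, then the cubes cover $\{X\le t_0\}$, and $X$ exceeds $t_0$ somewhere on each segment. For $\tau\le t_0$, let $m_l(\tau)$ be the $(k-1)$-dimensional measure of the family of segments of $U_l$ that meet $\{X\le\tau\}$; for $k=1$ this is $0$ or $1$. Each segment meets $\{X\le\tau\}$ in a set of length at most $C\tau$. Thus $F(\tau)\le C\tau\max_lm_l(\tau)$, which proves the first claim.

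Since $X$ is Lipschitz continuous, a segment that meets $\{X\le t-\de\}$ contains a piece of length $c\de$ on which $t-\de<X<t$. So $\Delta(t,\de)\ge c\de\max_lm_l(t-\de)$, and
\[
F(t)=F(t-\de)+\Delta(t,\de)\le C(t/\de)\Delta(t,\de).\qedhere
\]
\end{proof}

\section{Counting singular values}\label{sec:count}

For $\al\in\{0,\ldots,n-1\}^k$ put $d(\al)=\min_j\min\{\al_j,n-1-\al_j\}$. Let $\cP_{n,m}$ be the span of the monomials $z^\al$ with $d(\al)\ge m$. Its codimension in $\cP_n$ is at most $2kmn^{k-1}$. We use Jackson's theorem: every $f\in C^r$ is uniformly within $Cm^{-r}\|f\|_{C^r}$ of a trigonometric polynomial of degree at most $m$ in each variable.

The first estimate is a quantitative form of the classical comparison with circulants~\cite{Tyr,ZZTA}.

\begin{proposition}\label{prop:crude}
For $0<\de\le1$ and all $t$,
\[
F(t-\de)-C\de^{-1/r}/n\le F_n(t)\le F(t+\de)+C\de^{-1/r}/n,
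\]
where $C$ depends only on the data listed in Theorem~\ref{thm:ball}{\rm(a)}. If all $a^{(p,q)}$ are trigonometric polynomials, then $|F_n(t)-F(t)|\le C/n$, where $C$ also depends on their degrees.
\end{proposition}

\begin{proof}
Replace each $a^{(p,q)}$ by its Jackson polynomial of degree $m=\lceil C\de^{-1/r}\rceil$. The resulting $\tilde B_n$ and $\tilde b$ are within $\de/2$ of $B_n$ and $b$. Let $N=\max N_p$. For $u\in\cP_{n,Nm}$ we have $\tilde B_nu=\tilde bu\in\cP_n$.

On $\cP_n$ the $L^2$ norm coincides with the quadratic mean $\|\cdot\|_y$ over the grid $y+n^{-1}\bZ^k$, for every $y\in\bT^k$. Hence $\bigl|\|B_nu\|-\|Xu\|_y\bigr|\le\de\|u\|$ on $\cP_{n,Nm}$. By the minimax principle,
\[
G_y(t-\de)-2kNm/n\le F_n(t)\le G_y(t+\de)+2kNm/n,
\]
where $G_y$ is the distribution function of $X$ on the grid. The mean of $G_y$ over $y$ is $F$. For trigonometric polynomials, argue in the same way with a fixed $m$ and $\de=0$.
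\end{proof}

For a finer count we need polynomials that are concentrated on a given set.

\begin{proposition}\label{prop:prolate}
Let $A\ge2$ and $N\ge2$, and let $I\subset\bT$ be an arc with indicator function $1_I$. The one-level matrix $T_N(1_I)$ has at least $N|I|-C\log^2N$ eigenvalues in $[1-N^{-A},1]$ and at most $N|I|+C\log^2N$ eigenvalues in $(N^{-A},1]$. Here $C$ depends only on $A$.
\end{proposition}

\begin{proof}
This matrix is unitarily equivalent to a prolate matrix. Karnik, Romberg, and Davenport \cite[Theorem~1]{KRD} proved that, for $0<\eps<1/2$, it has at most $C\log(4N)\log(1/\eps)$ eigenvalues in $(\eps,1-\eps)$, with an absolute constant $C$. Take $\eps=N^{-A}$ and use that the eigenvalues lie in $[0,1]$ and have the sum $N|I|$.
\end{proof}

The eigenvectors for the first group of eigenvalues span a space $W_N(I)$ on which
\begin{equation}\label{conc}
\int_{\bT\setminus I}|u|^2\le N^{-A}\|u\|^2.
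\end{equation}

The next result allows a large error in the quadratic form of $B_n^*B_n$ at the places where $X$ is far from the level $t$.

\begin{proposition}\label{prop:compare}
Let $r>1$, let $n$ be sufficiently large, and let $n^{-1}\log^3n\le\de\le t/2\le\be/2$. Suppose that a continuous function $h\colon\bT^k\to[0,n]$ satisfies
\begin{equation}\label{h1}
h\le\tfrac12|X^2-t^2|\quad\text{wherever}\quad|X-t|\ge\de,
\end{equation}
and that
\begin{equation}\label{h2}
\bigl|\|B_nu\|^2-\|Xu\|^2\bigr|\le\int h|u|^2
\end{equation}
on a subspace of $\cP_n$ of codimension at most $\nu n^k$. Then
\[
(1-\omega)F(t-2\de)-\nu\le F_n(t)\le(1+\omega)F(t+2\de)+\nu,
\]
where $\omega=0$ for $k=1$ and $\omega=C\log^2n/(n\de)$ for $k\ge2$.
\end{proposition}

\begin{proof}
Put $g_\pm=X^2-t^2\pm h$. On the given subspace, $\|B_nu\|^2-t^2\|u\|^2$ lies between $\int g_-|u|^2$ and $\int g_+|u|^2$. By the minimax principle, it suffices to show that $T_n(g_+)$ is negative definite on a space of dimension at least $(1-\omega)F(t-2\de)n^k$, and that $T_n(g_-)$ is positive definite on a space of codimension at most $(1+\omega)F(t+2\de)n^k$. We know that $|g_\pm|\le2n$ and
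\[
g_+\le-n^{-2}\ \text{ on }\{X\le t-\de\},\qquad g_-\ge n^{-2}\ \text{ on }\{X\ge t+\de\}.
\]

Use Proposition~\ref{prop:prolate} with $A=k+6$ and put $L=C\log^2n$. Let $E$ be a union of at most $n^k$ disjoint cubes $K$ with sides $\ell_K\ge L/n$. Tensor products of the spaces $W_n(I)$ give spaces $W_K\subset\cP_n$ of dimension at least $(n\ell_K-L)^k$ on which $\|u-1_Ku\|^2\le kn^{-A}\|u\|^2$. For $u_K\in W_K$, the Cauchy--Schwarz inequality yields
\[
\Bigl\|\sum u_K-\sum1_Ku_K\Bigr\|^2\le kn^{-6}\sum\|u_K\|^2.
\]
So the sum of the $W_K$ is direct, and $\|u-1_Eu\|^2\le n^{-5}\|u\|^2$ on it. Furthermore, $T_n(1_K)$ has at most $(n\ell_K+L)^k$ eigenvalues above $n^{-A}$. On the orthogonal complement of all the corresponding eigenvectors, $\|1_Eu\|^2\le n^{-6}\|u\|^2$. For real $g$ with $|g|\le2n$ we obtain two facts.

(i) If $g\le-n^{-2}$ on $E$, then $T_n(g)$ is negative definite on a space of dimension at least $\sum(n\ell_K-L)^k$.

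(ii) If $g\ge n^{-2}$ outside $E$, then $T_n(g)$ is positive definite on a space of codimension at most $\sum(n\ell_K+L)^k$.

Let $k\ge2$. Divide $\bT^k$ into congruent cubes with sides comparable to $\de$, on each of which $X$ oscillates by at most $\de$. Apply (i) to $g_+$ and the cubes meeting $\{X\le t-2\de\}$, and apply (ii) to $g_-$ and the cubes meeting $\{X\le t+\de\}$.

Let $k=1$. Take for $E$ the union of the components of $\{X<t-\de\}$ that meet $\{X\le t-2\de\}$. Each is a proper arc and contains a piece of length $c\de\ge L/n$ on which $X>t-2\de$. Thus $\sum(n\ell_K-L)\ge nF(t-2\de)$, and (i) gives the claim for $g_+$. For $g_-$, apply (i) in the same way to $-g_-$ and the components of $\{X>t+\de\}$ that meet $\{X>t+2\de\}$.
\end{proof}

To verify \eqref{h2} we use the Hankel operators $H_f=P^\perp fP$ on $L^2(\bT^k)$, where $P^\perp=I-P$, as in Widom's product formula~\cite{Widom}. The matrix $B_n^*B_n$ is a sum of products $Pf_1Pf_2\cdots Pf_NP$. Substitute $I-P^\perp$ for each inner $P$ and expand. The terms without $P^\perp$ add up to $T_n(X^2)$. Every other term has the form $H_f^*SH_g$, with $f,g\in C^r$ independent of $n$ and $\|S\|\le C$. Hence there is a finite set $\cF\subset C^r$ such that
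\begin{equation}\label{hankel}
\bigl|\|B_nu\|^2-\|Xu\|^2\bigr|\le C\sum_{f\in\cF}\|H_fu\|^2,\qquad u\in\cP_n.
\end{equation}
By Jackson's theorem,
\begin{equation}\label{jackson}
\|H_fu\|\le Cm^{-r}\|u\|,\qquad u\in\cP_{n,m},\quad f\in\cF.
\end{equation}
When $b$ has no critical zero, we need the following weighted version of \eqref{jackson}. Its proof combines Hardy's inequality with an adaptive partition in the manner of Birman and Solomyak~\cite{BirSol}.

\begin{proposition}\label{prop:weighted}
Let $r>1$, suppose that $b$ has no critical zero, and let $t_0$ be sufficiently small and $n$ sufficiently large. The inequalities
\[
\|H_fu\|\le C\eta\|wu\|,\qquad f\in\cF,
\]
hold on a subspace of $\cP_n$ in each of the following situations, with $C$ independent of $\eta,t,\de,n$.

{\rm(a)} $k=1$, $0<\eta\le1$, $0<\de\le t\le t_0$, and $w=|X-t|+\de$. The codimension is at most a number $C_\eta$ that is independent of $t,\de,n$.

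{\rm(b)} $k\ge2$, $n^{-1}\le\eta\le1$, $t\ge n^{-1/2}$, and $w=X+t$. The codimension is at most $Cn^{k-1}/\eta$.
\end{proposition}

\begin{proof}
First step: duality. Fix $\si\in(1,\ka)$ and put $[v]^2=\sum|\al_1|^{2\si}|v_\al|^2$ for $v=\sum v_\al z^\al$. Consider the trigonometric polynomials $v$ whose indices satisfy $0\le\al_j<n$ for $j\ge2$. We will show that, after imposing as many linear conditions as (a) or (b) allows,
\begin{equation}\label{goal}
\|v/w\|\le C\eta([v]+\|v\|).
\end{equation}
The same then holds with any other variable in the role of $x_1$.

This implies the proposition. Indeed, let $v=H_f^*g$. Passing to adjoints in \eqref{jackson} and summing over $m=1,2,4,\ldots$, we get $\sum(1+d(\al))^{2\si}|v_\al|^2\le C\|g\|^2$, because $\si<r$. Split $v$ into $2k$ parts according to a face of the index cube nearest to $\al$, and multiply the part belonging to the face $\al_j=n-1$ by $z_j^{1-n}$. Applying \eqref{goal} to each part, we see that $w^{-1}H_f^*$ is the sum of an operator of norm at most $C\eta$ and an operator whose rank obeys the stated bound. So is its adjoint $H_fw^{-1}$. It remains to apply this adjoint to $wu$.

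Second step: one variable. Let $w$ be a positive continuous function on $[0,1]$. Call a closed interval $I\subset[0,1]$ \emph{admissible} if it contains a point $x_I$ such that
\[
\eta\,w(x)\ge|I|^{\si-1}|x-x_I|\quad\text{for all }x\in I.
\]
If $I$ is admissible, $v(x_I)=0$, and $\int_Iv'=0$, then Hardy's inequality gives
\begin{align*}
\int_I\frac{|v|^2}{w^2}\le\frac{4\eta^2}{|I|^{2\si-2}}\int_I|v'|^2
&=\frac{2\eta^2}{|I|^{2\si-1}}\int_I\int_I|v'(x)-v'(y)|^2\,dx\,dy\\
&\le2\eta^2\int_I\int_I\frac{|v'(x)-v'(y)|^2}{|x-y|^{2\si-1}}\,dx\,dy.
\end{align*}
By Parseval's identity, the last integral taken over $[0,1]^2$ is at most $C[v]^2$. Consequently, a partition of $[0,1]$ into $N$ admissible intervals yields $2N$ linear conditions under which $\|v/w\|\le C\eta[v]$.

Third step: case (a). The zeros of $b$ are simple and finite in number. On either side of a zero $x_0$, the derivative of $X$ tends to $\pm|b'(x_0)|$. Hence, for $t\le t_0$, the set $Z=\{X=t\}$ has a bounded number of points and $w\ge c\dist(\cdot,Z)$. Cut the circle at $0$, at the points of $Z$, and at the midpoints between neighboring points of $Z$. Cut further until all pieces satisfy $|I|^{\si-1}\le c\eta$. Every piece is admissible, with one of its endpoints as $x_I$, and there are at most $C_\eta$ pieces.

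Fourth step: partitions in case (b). Write $x=(x_1,x')$ and fix $x'$. Call a dyadic interval $I$ of length $\ell$ \emph{bad} if $w(\cdot,x')\le C_0\ell^\si/\eta$ on all of $I$. We claim that, for large $C_0$, every dyadic interval that is not bad is admissible.

Let $x_I$ be a minimum point of $X$ on $I$. If $w(x_I)\ge\ell^\si/\eta$, the claim is clear. Otherwise $b$ oscillates on $I$ by at least $(C_0-1)\ell^\si/\eta$, so that $|\partial_1b|\ge(C_0-1)\ell^{\si-1}/\eta$ at some point of $I$. The oscillation of $\partial_1b$ on $I$ is at most $C\ell^{\ka-1}\le C\ell^{\si-1}/\eta$. Therefore
\[
2X(x_1)\ge|b(x_1)-b(x_I)|\ge(C_0-1-C)\,\ell^{\si-1}|x_1-x_I|/\eta,\qquad x_1\in I,
\]
which proves the claim.

Let $N(x')-1$ be the number of bad intervals. It is finite because $w\ge t$. Bisecting bad intervals, beginning with $[0,1]$, we obtain a partition into at most $N(x')$ admissible intervals. By Fubini's theorem and Proposition~\ref{prop:growth}(d),
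\begin{equation}\label{mean}
\int N(x')\,dx'\le1+\sum_{\ell=1,1/2,\ldots}\frac{F(C_0\ell^\si/\eta)}{\ell}\le1+\frac C\eta\sum_{\ell=1,1/2,\ldots}\ell^{\si-1}\le\frac C\eta.
\end{equation}

Fifth step: the remaining variables. Divide $\bT^{k-1}$ into cubes $K$ of side $1/\lceil\sqrt n\,\rceil\le t$. In each $K$ choose a point $x_K$ at which $N$ does not exceed its mean over $K$. The weights $w(x_1,x')$ and $w(x_1,x_K)$ are comparable for $x'\in K$.

Let $\Pi$ be the orthogonal projection, in the variable $x'$, onto the functions that are algebraic polynomials of degree less than $D=\lceil C\sqrt n\,\rceil$ on every $K$. If $C$ is large, Taylor's formula approximates each of the exponentials $e^{2\pi i\al'\cdot x'}$ occurring in $v$ to within $2^{-D}$ on $K$. Thus
\[
\|(v-\Pi v)/w\|\le t^{-1}2^{-D}n^{k/2}\|v\|\le\eta\|v\|.
\]
On $\bT\times K$, write $\Pi v=\sum_\mu v_\mu(x_1)e_\mu(x')$ with at most $D^{k-1}$ polynomials $e_\mu$ that are orthonormal in $L^2(K)$. Impose on every $v_\mu$ the at most $2N(x_K)$ conditions of the second step for the weight $w(\cdot,x_K)$. By Bessel's inequality,
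\[
\int_{\bT\times K}\frac{|\Pi v|^2}{w^2}\le C\eta^2\sum_\mu[v_\mu]^2\le C\eta^2\int_K[v(\cdot,x')]^2\,dx'.
\]
Summation over $K$ gives \eqref{goal}. By \eqref{mean}, the number of conditions is at most $2D^{k-1}\sum_KN(x_K)\le Cn^{k-1}/\eta$.
\end{proof}

\section{Proofs of the upper bounds}\label{sec:proofs}

In this section $\Lambda\ge1$ is a large constant, on which $c$ and $C$ do not depend.

\begin{proof}[Proof of Theorems~\ref{thm:band}(a) and~\ref{thm:ball}(a)]
Put $\de=\Lambda n^{-\tht_*}$. If $\de>1$, then $\eps_n\le\be\le C\de$. Otherwise $C\de^{-1/r}/n\le c\de^\ga$ for large $\Lambda$, and Propositions~\ref{prop:crude} and~\ref{prop:growth}(a) give
\[
F(t-2\de)\le F_n(t)\le F(t+2\de),\qquad 2\de\le t\le\be-2\de.
\]
By Proposition~\ref{prop:transfer}, $\eps_n\le4\de$. For trigonometric polynomials use instead $|F_n-F|\le C/n$ and $\de=\Lambda n^{-\tht_\infty}$, and note that $\ga=1/\tht_\infty$ when $r=2$.
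\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(a)]
For $r\le1$ we have $\tht=\tht_*$, so let $r>1$. Put $\de=\Lambda n^{-\tht}$, let $n$ be large, and let $4\de\le t\le\be-4\de$. By Proposition~\ref{prop:transfer}, it is enough to prove that $F(t-3\de)\le F_n(t)\le F(t+3\de)$. We apply either Proposition~\ref{prop:compare}, or Proposition~\ref{prop:crude} with the notation $\omega=0$ and $\nu=C\de^{-1/r}/n$. In both cases we have to check that
\begin{equation}\label{check}
\omega F(\tau)+\nu\le\Delta(\tau,\de)\quad\text{for all }\tau\in[t-2\de,t+3\de].
\end{equation}
Note that $t/2\le\tau\le2t$. We abbreviate $\Delta=\Delta(\tau,\de)$. Call the level $t$ \emph{regular} if $b$ has no critical zero and $t\le t_0/2$, where $t_0$ is as in Propositions~\ref{prop:growth}(d) and~\ref{prop:weighted}. If $t$ is not regular, Proposition~\ref{prop:growth}(b),(c) yields
\begin{equation}\label{thick}
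\Delta\ge c\de\,t^{1/\ka-1}\quad\text{for }k=1,\qquad \Delta\ge c\de^{k/\ka}\quad\text{for }k\ge2.
\end{equation}

First case: $k=1$ and $t$ is not regular. The constant $h=t\de/2$ satisfies \eqref{h1}. By \eqref{hankel} and \eqref{jackson}, inequality \eqref{h2} holds on $\cP_{n,m}$ with $m=\lceil C(t\de)^{-1/(2r)}\rceil$. So $\nu=2m/n$, and \eqref{thick} gives
\[
\Delta/\nu\ge cn\,\de^{1+1/(2r)}\,t^{1/\ka+1/(2r)-1}.
\]
If $r\le3/2$, the exponent of $t$ is nonnegative, and the right side is at least $cn\de^{2/r}=c\Lambda^{2/r}$. If $r>3/2$, this exponent is negative, and the right side is at least $cn\de^{1+1/(2r)}=c\Lambda^{1+1/(2r)}$. Thus \eqref{check} holds for large $\Lambda$.

Second case: $k=1$ and $t$ is regular. The function $h=(|X-t|+\de)^2/8$ satisfies \eqref{h1}. Inequality \eqref{hankel} and Proposition~\ref{prop:weighted}(a), with a small fixed $\eta$, give \eqref{h2} with $\nu=C/n$. Since $\Delta\ge c\de$ by Proposition~\ref{prop:growth}(a), we obtain \eqref{check}.

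Third case: $k\ge2$ and $t$ is not regular. Use Proposition~\ref{prop:crude}. By \eqref{thick}, $\Delta/\nu\ge cn\de^{k/\ka+1/r}$. This is at least $c\Lambda$, because $k/\ka+1/r\le(k+1)/\ka\le1/\tht$.

Fourth case: $k\ge2$ and $t$ is regular. Here $2\le\ga\le1/\tht$, so that $\de\ge n^{-1/2}$ and $n\de^\ga\ge\Lambda$. From Proposition~\ref{prop:growth}(a) we get $F(\tau)\ge\Delta(\tau,\tau)\ge c\tau^\ga$. Hence, by Proposition~\ref{prop:growth}(d),
\begin{equation}\label{thin}
\Delta\ge c\de F(\tau)/t\ge c\de\,t^{\ga-1}\ge c\,t\de^{\ga-1}.
\end{equation}
If $t\ge(\log n)^{-3}$, use Proposition~\ref{prop:crude}. Then $\Delta/\nu\ge cn\de^{1+1/r}t^{\ga-1}$, which tends to infinity because $r>1$.

If $t<(\log n)^{-3}$, take $h=\de(X+t)^2/(6t)$. This function satisfies \eqref{h1}, since $X+t\le3t|X-t|/\de$ wherever $|X-t|\ge\de$. Inequality \eqref{hankel} and Proposition~\ref{prop:weighted}(b) with $\eta=c\sqrt{\de/t}$ give \eqref{h2} with $\nu=Cn^{-1}\sqrt{t/\de}\le Ct/(n\de)$. By \eqref{thin},
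\[
\frac{\nu}{\Delta}\le\frac{C}{n\de^\ga}\le\frac C\Lambda,\qquad
\frac{\omega F(\tau)}{\Delta}\le\frac{Ct\log^2n}{n\de^2}\le\frac{C}{\log n}.
\]
This proves \eqref{check} in the last case.
\end{proof}

\section{Examples of slow convergence}\label{sec:examples}

A nonzero winding number forces small singular values. This is the splitting phenomenon of Roch and Silbermann~\cite{RS}; see~\cite{Sirker} for a recent discussion with two levels. We produce many such singular values while keeping the set on which the symbol is small very thin. We will repeatedly use that
\begin{equation}\label{Qlow}
Q(p)\ge t\quad\text{whenever}\quad p>|\{X<t\}|.
\end{equation}

\subsection*{Band matrices}

Define $g\in C^r$ by
\[
g=\begin{cases}
\dist(x,0)^r & \text{if } r\le1,\\
z_1+z_2-1 & \text{if } r>1,\ k=2,\\
1-z_1+\sum_{j=2}^k|1-z_j|^\ka & \text{if } r>1,\ k\ne2.
\end{cases}
\]
This function has a zero, and
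\begin{equation}\label{small}
|\{|g|<t\}|\le Ct^\ga\quad\text{for all }t>0.
\end{equation}
In the first case this is clear. In the second case the only zeros are at $z_1=\bar z_2=e^{\pm i\pi/3}$, and $g$ is a local diffeomorphism there. In the third case, $\operatorname{Re}(1-z_1)\ge0$ implies that $|g|\ge|1-z_1|$ and $|g|\ge|1-z_j|^\ka$ for $j\ge2$.

\begin{proof}[Proof of Theorem~\ref{thm:band}(b)]
We have $a=z_1g$, with $g$ taken for $r=2$. The matrix $T_n(a)$ annihilates the $n^{k-1}$ monomials with $\al_1=n-1$. By \eqref{Qlow} and \eqref{small}, $\eps_n(a)\ge Q(1/n)\ge cn^{-1/\ga}=cn^{-\tht_\infty}$.
\end{proof}

\subsection*{Rapid winding at a small height}

It is enough that the symbol winds on a single cube.

\begin{proposition}\label{prop:shift}
For every coordinate cube $K\subset\bT^k$ and every $r>0$ there is an $m_0$ with the following property. If $n\ge m\ge m_0$ and a bounded function $a$ equals a constant multiple of $z_1^m$ on $K$, then $T_n(a)$ has at least $\frac12|K|mn^{k-1}$ singular values in $[0,\|a\|_\infty m^{-r-1}]$.
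\end{proposition}

\begin{proof}
Let $K=I_1\times\dots\times I_k$ and $a=\la z_1^m$ on $K$. Take $A=2r+4$ in Proposition~\ref{prop:prolate}. For large $m$, the space
\[
z_1^{n-m}W_m(I_1)\otimes W_n(I_2)\otimes\dots\otimes W_n(I_k)\subset\cP_n
\]
has dimension at least $\frac12|K|mn^{k-1}$. Its elements satisfy $P(z_1^mu)=0$. By \eqref{conc},
\[
\|T_n(a)u\|\le\|(a-\la z_1^m)u\|\le2\sqrt k\,\|a\|_\infty m^{-r-2}\|u\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}(b)]
Multiplying $g$ by a smooth function without zeros, we may assume that $g=1$ on a small open cube $U$, and \eqref{small} remains true. Choose a smooth function $\chi_0\colon\bT^k\to[0,1]$ supported in $U$ and a smooth real function $\chi$ such that $\chi_0=1$ on the support of $\chi$ and $\chi(x)=x_1$ on a cube $K$. Put
\[
\de=\Lambda n^{-\tht_*},\qquad m=\lceil C_1n\de^\ga\rceil,
\]
\[
a_0=g-(1-\de)\chi_0,\qquad a_1=a_0e^{2\pi im\chi}=a_0+\de(e^{2\pi im\chi}-1).
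\]
For fixed $\Lambda$, the integer $m$ is of order $n^{\tht_*/r}$. So $m\to\infty$, $m=o(n)$, and $\de m^r$ is bounded above and below. In particular, $\|a_1\|_{C^r}$ is bounded in $n$.

For large $n$, the norm $\|a_0\|_{C^r}$ is bounded independently of $\Lambda$. Thus Theorem~\ref{thm:ball}(a) gives $\eps_n(a_0)\le C_2n^{-\tht_*}$, with $C_2$ independent of $\Lambda$.

We have $\{|a_1|<\de\}=\{|g|<\de\}$. By \eqref{small}, this set has measure less than $|K|m/(2n)$ if $C_1$ is large. Since $a_1=\de z_1^m$ on $K$, Proposition~\ref{prop:shift} and \eqref{Qlow} give $\eps_n(a_1)\ge\de-Cm^{-r-1}\ge\de/2$ for large $n$. The two symbols have the same modulus. Taking $\Lambda=2C_2+2$, we conclude that their singular values differ by at least $n^{-\tht_*}$ at some index. Finally, divide both symbols by a constant to put them into the unit ball.
\end{proof}

To obtain a single symbol, we repeat this construction on a sequence of shrinking annuli.

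\begin{example}\label{ex:annuli}
Let $k\ge1$, $r>0$, and $\psi_n\to0$. We construct $a\in C^r$ with $a(0)=0$ and $\eps_n(a)\ge\psi_nn^{-r/(k+1)}$ for infinitely many $n$.

Identify $\bT^k$ with $[-1/2,1/2)^k$. Let $\zeta\colon\bR^k\to[0,1]$ be smooth, with $\zeta(x)=0$ for $|x|\le1$ and $\zeta(x)=1$ for $|x|\ge2$. Start with $R_1=1/8$ and $\de_0=1$. Given $R_l$, choose a smooth real function $\chi_l$ that is supported in the annulus $R_l/2<|x|<R_l$ and equals $x_1$ on a cube $K_l$. There is a $C_l\ge1$ such that $\|e^{2\pi im\chi_l}-1\|_{C^r}\le C_lm^r$ for all $m\ge1$. For a large integer $m_l$, put
\[
R_{l+1}=1/m_l,\qquad \de_l=2^{-l}C_l^{-1}m_l^{-r},\qquad n_l=\lfloor4^{-k-1}|K_l|m_l^{k+1}\rfloor.
\]
We take $m_l$ so large that $R_{l+1}\le R_l/4$, that Proposition~\ref{prop:shift} applies to $K_l,m_l,n_l$, and that
\[
\de_l\le\de_{l-1}/2,\qquad m_l^{-r-1}\le\de_l/2,\qquad \psi_{n_l}n_l^{-r/(k+1)}\le\de_l/2.
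\]
The last condition can be met because $\de_ln_l^{r/(k+1)}$ has a positive limit as $m_l\to\infty$. With $t_l=\sum_{j\ge l}\de_j\le2\de_l$, define
\[
X(x)=\sum_{l\ge1}\de_l\zeta(m_lx),\qquad a=X+\sum_{l\ge1}t_l(e^{2\pi im_l\chi_l}-1).
\]
The $l$th terms have $C^r$ norm $O(2^{-l})$, so $a\in C^r$. On the $l$th annulus we have $X=t_l$. Hence $|a|=X\le1$ everywhere, and $a=t_lz_1^{m_l}$ on $K_l$. Moreover,
\[
|\{X<\de_l\}|\le(4/m_l)^k<|K_l|m_l/(2n_l).
\]
Proposition~\ref{prop:shift} and \eqref{Qlow} now give $\eps_{n_l}(a)\ge\de_l/2$, as required.
\end{example}

\subsection*{Small oscillations of the argument}

The exponent $2r/(2r+1)$ has a different origin. In the last example the modulus is a fixed smooth function, the symbol does not wind, and the error occurs in the interior of the spectrum.

\begin{example}\label{ex:bulk}
Let $k=1$, $r>0$, and $\psi_n\to0$. We construct $a\in C^r$ with a zero and $\eps_n(a)\ge\psi_nn^{-2r/(2r+1)}$ for infinitely many $n$.

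Fix a smooth function $X\ge0$ with a zero such that $J=\{X<1\}$ is an arc, $X'\ne0$ at both endpoints of $J$, and $X=1$ on an arc $I$ at a positive distance from $J$. For small $\la>0$ we have $X^2\le1-2\la^2$ on an arc $J_\la\subset J$ of length at least $|J|-C_3\la^2$.

Let $a_0$ be any smooth function with $|a_0|=X$. Fix $\eta\in(0,1]$, let $m\to\infty$, and put
\[
\la=\eta m^{-r},\qquad a=a_0e^{i\la\cos2\pi mx},\qquad
n=\Bigl\lfloor\frac{|I|\,m}{2C_3\la^2}\Bigr\rfloor,\qquad \mu=\lceil\sqrt m\,\rceil.
\]
Then $|a|=X$ and $\|a-a_0\|_{C^r}\le C\eta\|a_0\|_{C^r}$. With $z=z_1$ and $A=4r+2$ in Proposition~\ref{prop:prolate}, consider the subspaces
\[
V_1=z^\mu W_{n-2\mu}(J_\la),\qquad V_2=z^{n-m+\mu}W_{m-2\mu}(I)
\]
of $\cP_{n,\mu}$. By \eqref{conc}, their elements are concentrated on $J_\la$ and on $I$, respectively, up to a relative error $o(\la^2)$ in norm. So their sum is direct, and its dimension is at least
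\[
n|J|-C_3n\la^2+m|I|-O(\sqrt m)>n|J|.
\]

Since $a_0$ is smooth, it is uniformly within $o(\la)$ of a trigonometric polynomial $\tilde a_0$ of degree at most $\mu$. For $u\in\cP_{n,\mu}$ we have $\tilde a_0u\in\cP_n$, and therefore
\[
\Bigl\|H_au-\frac{i\la}2P^\perp\bigl((z^m+z^{-m})\tilde a_0u\bigr)\Bigr\|=o(\la)\|u\|.
\]
For $u_1\in V_1$ this gives $\|H_au_1\|\le(1+o(1))\la\|u_1\|$. For $u_2\in V_2$, the function $z^m\tilde a_0u_2$ is orthogonal to $\cP_n$, while $z^{-m}\tilde a_0u_2$ belongs to $\cP_n$. So $\|H_au_2\|=(\frac12+o(1))\la\|u_2\|$. For $u=u_1+u_2$ it follows that
\begin{align*}
\|T_n(a)u\|^2&=\|Xu\|^2-\|H_au\|^2\le\|Xu\|^2+\|H_au_1\|^2-\tfrac12\|H_au_2\|^2\\
&\le(1-\la^2)\|u_1\|^2+(1-\la^2/8)\|u_2\|^2+o(\la^2)\|u\|^2\\
&\le(1-\la^2/9)\|u\|^2.
\end{align*}
Thus $s_j(T_n(a))\le1-\la^2/18$ for $j=\lfloor n|J|\rfloor+1$, whereas $Q(j/n)\ge1$ by \eqref{Qlow}. Since $n$ is of order $m^{2r+1}$, we obtain, for large $m$,
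\begin{equation}\label{step}
\eps_n(a)\ge\la^2/18\ge c_\eta n^{-2r/(2r+1)}>\psi_nn^{-2r/(2r+1)}.
\end{equation}

Now iterate this step, beginning with $a_0=X$. At the $l$th stage choose $\eta$ so small that the symbol moves by at most $2^{-l}$ in $C^r$ and that the strict inequalities $\eps_n>\psi_nn^{-2r/(2r+1)}$ from the earlier stages persist. Then choose $m$ so large that \eqref{step} holds with a new $n$. The limit lies in $C^r$, has modulus $X$, and has the required property.

The same step gives $n\eps_n(a)\ge cm$ with $c$ depending only on $X$. Using $r=l$ at the $l$th stage, we therefore also get a $C^\infty$ symbol with a zero for which $n\eps_n(a)$ is unbounded.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(b)]
If $k\le2$ and $r\le3/2$, or if $k\ge3$ and $r\le2$, then $\tht=r/(k+1)$, and Example~\ref{ex:annuli} applies. If $k=1$ and $r>3/2$, use Example~\ref{ex:bulk}. In the remaining cases $\tht=\tht_\infty$, and we take the symbol of Theorem~\ref{thm:band}(b).
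\end{proof}

\end{document}
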